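\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Ge{\operatorname{Ge}}
\newcommand\Po{\operatorname{Po}}
\newcommand\cA{\mathcal A}
\newcommand\cF{\mathcal F}
\newcommand\bmu{\bar\mu}
\newcommand\dto{\overset{\mathrm d}{\longrightarrow}}

\title{Tail bounds for cover times of finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a finite irreducible Markov chain, reversible or not, with mean cover
time $\mu$ and maximal mean hitting time $h$. We show that the cover time is
dominated in the convex order by a sum of a Poisson$(\mu/h)$ number of
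independent exponential variables with mean $h$. Hence its variance is at most
$2h\mu$, and its square root has Gaussian tails on the scale $\sqrt h$. The
dominating law is best possible for every ratio $\mu/h$, already for simple
random walks on graphs. In discrete time, the bounds hold for the waiting time
for any property of the trajectory that is preserved by inserting states.
\end{abstract}

\maketitle

\section{Introduction and notation}

Let $X_0,X_1,\dots$ be an irreducible Markov chain on a finite set $V$ with
$|V|\ge2$. The initial distribution is arbitrary, and the chain need not be
reversible. We write $\P_x$ and $\E_x$ when $X_0=x$. The hitting times and the
cover time are
\begin{equation}
 H_y:=\min\{t\ge0:X_t=y\},\qquad C:=\max_{y\in V}H_y .
\end{equation}
We ask how far $C$ can be from its mean.

More general waiting times can be treated at no extra cost. Let $\cA$ be a
non-empty set of finite words over $V$ such that a word in $\cA$ stays in $\cA$
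when a letter is inserted anywhere in it, including at either end. We then call
\begin{equation}\label{T}
 T:=\min\{t\ge0:X_0X_1\cdots X_t\in\cA\}
\end{equation}
a \emph{monotone waiting time}. The cover time is one example. Others are the
time until each state has been visited a prescribed number of times (cf.\
\cite{WZ}), the time until the set of visited states has a given increasing
property, and the time until a given word has appeared as a subsequence.
In Sections \ref{S:cx} and \ref{S:tails}, $T$ is any monotone waiting time.

Our parameters are
\begin{align}
 \mu&:=\E T,\\
 h&:=\max_{x,y}\E_xH_y,\\
 \bmu&:=\max\bigl(h,\ \max_x\E_xT\bigr).
\end{align}
They are finite, since $\E_xT\le kh$ if $\cA$ contains a word of length $k$.
For $T=C$, $\bmu$ is simply the mean cover time from the worst starting state.

Janson \cite{Janson} bounded both tails of a sum of independent geometric or
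exponential variables using only two numbers: the mean of the sum and the
largest mean of a term. The cover time is also a sum of waiting times, those
between discoveries of new states, and each has conditional mean at most $h$;
but they may be strongly dependent. We show that the two numbers $\mu$ and $h$
still suffice. The worst case is a sum of independent exponential variables
with a Poisson number of terms (Theorems \ref{Tcx} and \ref{Tsharp}).
In particular,
\begin{equation}\label{main}
 \Var C\le 2h\mu,\qquad
 \P\bigl(|\sqrt C-\sqrt\mu|\ge s\sqrt h\bigr)\le 2e^{-s^2},\quad s\ge0 .
\end{equation}

Aldous \cite{A91} proved that $C/\mu\to1$ in probability along any sequence of
chains with $h/\mu\to0$. Exponential concentration on the scale $\sqrt{h\bmu}$
was proved by Ding \cite{Ding} for trees and by Zhai \cite{Zhai} for all
reversible chains, with unspecified constants. They use the connection with the
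Gaussian free field found by Ding, Lee and Peres \cite{DLP}, which requires
reversibility. (It also gives the asymptotic value of $\mu$ when $h/\mu\to0$,
a question that we do not consider.) For general chains, Matthews
\cite{Matthews} bounded the moment generating function of $C$, but his upper
and lower bounds are not centred at the true mean; see also \cite{DA} for a
recent upper bound on the mean. To our knowledge, no estimate of the order in
\eqref{main} has been published for general non-reversible chains, and the
optimal constants and the extremal law are new also for random walks on graphs.

Like Aldous in \cite{A16}, we work with the martingale $\E(T\mid\cF_t)$, where
$\cF_t:=\sigma(X_0,\dots,X_t)$. He bounded the variance when the expected
remaining time never increases, and remarked \cite[Section 5(b)]{A16} that his
theorem on cover times did not seem to follow easily in this way. For cover
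times the expected remaining time does increase. However, it stays in an
interval of length $h$ that is known one step ahead and never moves upwards,
and this turns out to be enough.

Let $Y,Y',Y_1,Y_2,\dots$ be exponential variables with mean $h$, and for
$\ell\ge0$ let $N_\ell\sim\Po(\ell/h)$, all independent. Put
\begin{equation}
 Z_\ell:=\sum_{i=1}^{N_\ell}Y_i .
\end{equation}
Then
\begin{equation}\label{mgf}
 \E Z_\ell=\ell,\qquad \Var Z_\ell=2h\ell,\qquad
 \E e^{\theta Z_\ell}=\exp\Bigl(\frac{\ell\theta}{1-h\theta}\Bigr),
 \quad\theta<1/h .
\end{equation}
If $\psi$ has a bounded continuous derivative, then integration by parts gives
\begin{equation}\label{parts}
 \E\psi(z+Y)-\psi(z)=h\E\psi'(z+Y),
\end{equation}
and thus, differentiating the Poisson probabilities,
\begin{equation}\label{dl}
 \frac{d}{d\ell}\E\psi(Z_\ell)
 =\frac{\E\psi(Z_\ell+Y')-\E\psi(Z_\ell)}{h}=\E\psi'(Z_\ell+Y').
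\end{equation}
Finally, $\Ge(p)$ is the geometric distribution on $\{1,2,\dots\}$ with mean
$1/p$.

\section{Comparison with a Poisson sum}\label{S:cx}

\begin{theorem}\label{Tcx}
Let $T$ be a monotone waiting time for a finite irreducible Markov chain, for
example the cover time, and let $\varphi:\mathbb R\to\mathbb R$ be convex. Then
\begin{equation}\label{cx}
 \E\varphi(T)\le\E\varphi(Z_\mu).
\end{equation}
If in addition $\varphi$ is non-decreasing, or $\mu=\bmu$, then also
\begin{equation}\label{cx2}
 \E\varphi(T)\le\E\varphi(Z_{\bmu-h}+Y).
\end{equation}
\end{theorem}

By \eqref{mgf}, the variable $Z_{\bmu-h}+Y$ has the same law as
$|\sqrt{\bmu-h}+\sqrt h\,\xi|^2$, where $\xi$ is a standard complex normal
variable. Before proving the theorem we draw three conclusions.

\begin{corollary}\label{Cvar}
We have $\Var T\le2h\mu$. If $\mu=\bmu$, then $\Var T\le 2h\mu-h^2$.
\end{corollary}

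\begin{proof}
Take $\varphi(z)=(z-\mu)^2$ and use \eqref{mgf}.
\end{proof}

\begin{corollary}\label{Cexp}
We have
\begin{align}
 \P(T\ge r)&\le e^{-(\sqrt r-\sqrt\mu)^2/h},\qquad r\ge\mu,\label{up}\\
 \P(T\le r)&\le e^{-(\sqrt r-\sqrt\mu)^2/h},\qquad 0\le r\le\mu.\label{down}
\end{align}
\end{corollary}

\begin{proof}
The case $\mu=0$ is trivial, and the case $r=0$ follows by taking a limit.
Otherwise let $\theta:=(1-\sqrt{\mu/r})/h$, which has the sign of $r-\mu$.
By Markov's inequality, \eqref{cx} and \eqref{mgf}, the probability in question
is at most
\[
 e^{-\theta r}\E e^{\theta T}
 \le\exp\Bigl(-\theta r+\frac{\mu\theta}{1-h\theta}\Bigr)
 =e^{-(\sqrt r-\sqrt\mu)^2/h}.\qedhere
\]
\end{proof}

The third conclusion does not involve the mean. It says that every property
$\cA$ as above has a threshold of width $O(\sqrt h)$ in the square root of time.

\begin{corollary}\label{Cthr}
For any $0\le r\le s$,
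\begin{equation}
 \P(T\le r)\P(T\ge s)\le e^{-(\sqrt s-\sqrt r)^2/(2h)}.
\end{equation}
\end{corollary}

\begin{proof}
If $r\le\mu\le s$, multiply \eqref{up} and \eqref{down} and use
$a^2+b^2\ge(a+b)^2/2$. Otherwise one of the two bounds suffices.
\end{proof}

The proof of Theorem \ref{Tcx} rests on two lemmas. The first contains all that
we need to know about the chain. Let $M_t:=\E(T\mid\cF_t)$; this is a
martingale with mean $\mu$, and $M_t=T$ for $t\ge T$. We call a sequence
$(L_t)_{t\ge0}$ \emph{predictable} if $L_0$ is non-random and each $L_{t+1}$ is
$\cF_t$-measurable.

\begin{lemma}\label{Lwin}
There is a predictable sequence $L_0\ge L_1\ge\dots\ge0$, with $L_0=\bmu-h$,
such that the intervals $J_t:=[t+L_t,\,t+L_t+h]$ satisfy, almost surely,
\begin{align}
 M_t&\in J_t &&\text{if } t\le T,\label{win}\\
 M_t&\in J_t\cap J_{t+1} &&\text{if } t<T.\label{win2}
\end{align}
In particular, $L_0\le\mu\le L_0+h$.
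\end{lemma}

\begin{proof}
For a word $w$, possibly empty, and a state $x$, let
\[
 g(w,x):=\E_x\min\{s\ge0:wX_0\cdots X_s\in\cA\}.
\]
Since $\cA$ is closed under insertions,
\begin{equation}\label{g1}
 g(wz,x)\le g(w,x),\qquad z\in V.
\end{equation}
For the same reason, if $wX_{H_y}\cdots X_{H_y+s}\in\cA$, then
$wX_0\cdots X_{H_y+s}\in\cA$. The strong Markov property at $H_y$ thus gives
\begin{equation}\label{g2}
 g(w,x)\le\E_xH_y+g(w,y)\le h+g(w,y),\qquad x,y\in V.
\end{equation}
Let $W_t:=X_0\cdots X_{t-1}$, with $W_0$ empty, and put
\[
 L_t:=\bigl(\max_x g(W_t,x)-h\bigr)_+ .
\]
This sequence is predictable, starts at $\bmu-h$, and is non-increasing by
\eqref{g1}. By \eqref{g2} and $g\ge0$, we have $L_t\le g(W_t,y)\le L_t+h$ for
every $y$. On the event $\{t\le T\}$, the Markov property gives
$M_t=t+g(W_t,X_t)$, and \eqref{win} follows.

On the event $\{t<T\}\in\cF_t$ we therefore have $M_{t+1}\in J_{t+1}$. The
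interval $J_{t+1}$ is $\cF_t$-measurable, so it also contains
$\E(M_{t+1}\mid\cF_t)=M_t$. This proves \eqref{win2}. The last assertion
follows from \eqref{win} with $t=0$.
\end{proof}

We have no useful bound on the individual increments of $M_t$ beyond $h$, so we
use test functions that are affine in $M_t$, with coefficients depending on the
position of the interval. (Compare the martingales of Az\'ema and Yor
\cite{AY}, where the coefficients depend on the running maximum.) Given
functions $f_0(a,\ell)$ and $f_1(a,\ell)$, write
\begin{equation}\label{u}
\begin{gathered}
 I(a,\ell):=[a+\ell,\,a+\ell+h],\qquad \Delta:=(f_1-f_0)/h,\\
 u(a,\ell,m):=f_0(a,\ell)+(m-a-\ell)\Delta(a,\ell).
\end{gathered}
\end{equation}
Thus $u(a,\ell,\cdot)$ is the affine function on $\mathbb R$ with the values
$f_0$ and $f_1$ at the left and right endpoints of $I(a,\ell)$.

\begin{lemma}\label{Lsuper}
Let $D\subset\mathbb R^2$ be compact and convex. Let $f_0,f_1$ be continuously
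differentiable on a rectangle containing $D$, and suppose that on $D$,
\begin{equation}\label{cond}
 \partial_af_i\le\Delta\le\partial_\ell f_i,\qquad i=0,1.
\end{equation}

\textup{(i)} Let $(a,\ell),(a',\ell')\in D$ with $a\le a'$ and $\ell\ge\ell'$.
If $m\in I(a,\ell)\cap I(a',\ell')$, then $u(a',\ell',m)\le u(a,\ell,m)$.

\textup{(ii)} Let $(A_t,B_t)$, $0\le t\le n$, be a predictable sequence in $D$
with $A_t$ non-decreasing and $B_t$ non-increasing. Let $\tau\le n$ be a
stopping time such that $M_t\in I(A_t,B_t)\cap I(A_{t+1},B_{t+1})$ whenever
$t<\tau$. Then
\begin{equation}\label{super}
 \E u(A_\tau,B_\tau,M_\tau)\le u(A_0,B_0,\mu).
\end{equation}
\end{lemma}

\begin{proof}
(i). Let $\eta:=(m-a-\ell)/h$, regarded as a function of the point $(a,\ell)$.
It is affine and lies in $[0,1]$ at the two given points, and hence on the
segment between them. On this segment, by \eqref{cond},
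\begin{align*}
 \partial_au&=(1-\eta)\partial_af_0+\eta\,\partial_af_1-\Delta\le0,\\
 \partial_\ell u&=(1-\eta)\partial_\ell f_0+\eta\,\partial_\ell f_1-\Delta\ge0 .
\end{align*}
The claim follows by integrating along the segment.

(ii). The function $u$ is affine in $m$, with coefficients bounded on $D$, and
$(A_{t+1},B_{t+1})$ is $\cF_t$-measurable. Hence, on $\{t<\tau\}$, part (i) gives
\[
 \E\bigl(u(A_{t+1},B_{t+1},M_{t+1})\mid\cF_t\bigr)
 =u(A_{t+1},B_{t+1},M_t)\le u(A_t,B_t,M_t).
\]
So $u(A_t,B_t,M_t)$, stopped at $\tau$, is a supermartingale. Its mean at time
$0$ is $u(A_0,B_0,\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tcx}]
A convex function is an increasing limit of convex Lipschitz functions, and
each of these is a uniform limit of smooth convex Lipschitz functions. It is
therefore enough to treat $\varphi$ with a bounded continuous derivative. Let
\[
 f_i(a,\ell):=\E\varphi(a+Z_\ell+iY),\qquad i=0,1.
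\]
By \eqref{parts} and \eqref{dl},
\begin{align*}
 \partial_af_i&=\E\varphi'(a+Z_\ell+iY),\\
 \Delta&=\E\varphi'(a+Z_\ell+Y)=\E\varphi'(a+Z_\ell+Y'),\\
 \partial_\ell f_i&=\E\varphi'(a+Z_\ell+iY+Y').
\end{align*}
Since $\varphi'$ is non-decreasing, \eqref{cond} holds. Moreover, Jensen's
inequality gives $f_i(a,\ell)\ge\varphi(a+\ell+ih)$, so by convexity
\begin{equation}\label{jensen}
 u(a,\ell,m)\ge\varphi(m),\qquad m\in I(a,\ell).
\end{equation}

By Lemma \ref{Lwin}, we can apply Lemma \ref{Lsuper}(ii) with
$D=[0,n]\times[0,\mu]$, $(A_t,B_t)=(t,L_t)$ and $\tau=\min(T,n)$.
Together with \eqref{win} and \eqref{jensen}, this yields
$\E\varphi(M_\tau)\le u(0,L_0,\mu)$. Here $M_\tau=M_n\to T$ in $L^1$ as
$n\to\infty$, and thus
\begin{equation}\label{cx0}
 \E\varphi(T)\le u(0,L_0,\mu).
\end{equation}
By Lemma \ref{Lsuper}(i), $u(0,L_0,\mu)\le u(0,\mu,\mu)=\E\varphi(Z_\mu)$, which
proves \eqref{cx}. Finally, since $L_0=\bmu-h$,
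\[
 u(0,L_0,\mu)=\E\varphi(Z_{\bmu-h}+Y)-(\bmu-\mu)\Delta(0,L_0),
\]
and $\Delta\ge0$ if $\varphi$ is non-decreasing. This proves \eqref{cx2}.
\end{proof}

\begin{remark}\label{Rgen}
The chain enters only through Lemma \ref{Lwin}. The results of this section and
the next therefore hold for any integrable stopping time $T$, in any filtration
$(\cF_t)_{t=0}^\infty$, that satisfies \eqref{win} for some $h>0$ and some
predictable $L_0\ge L_1\ge\dots\ge0$; we then put $\bmu:=L_0+h$.

A sum of independent $\Ge(p_i)$ variables, run one after the other, is such a
stopping time. Take $h=1/\min_ip_i$, $L_0=\mu-h$ and
$L_{t+1}=(M_t-t-h)_+$. For such sums, \cite[Theorems 2.1 and 3.1]{Janson} bound
the tails at $\lambda\mu$ by $e^{-(\lambda-1-\ln\lambda)\mu/h}$, whereas
Corollary \ref{Cexp} gives $e^{-(\sqrt\lambda-1)^2\mu/h}$. For $\lambda>1$ the
ratio of the two exponents lies between 1 and 2. Section \ref{S:lower} shows
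that for cover times the loss cannot be avoided.
\end{remark}

\section{Sharper bounds for the two tails}\label{S:tails}

Corollary \ref{Cexp} has the correct exponent, but it can exceed the tail
probabilities of $Z_\mu$ by an unbounded factor. Another choice of test
functions reduces this factor to a constant.

For $\alpha,\beta\ge0$, let $S_{\alpha,\beta}:=N-N'$, where $N\sim\Po(\alpha/h)$
and $N'\sim\Po(\beta/h)$ are independent. For integers $k$, put
\begin{equation}
 q_k(\alpha,\beta):=\P(S_{\alpha,\beta}\le-k)+\P(S_{\alpha,\beta}\le-k-1).
\end{equation}
(This form is suggested by the reflection principle for simple random walk.)

\begin{theorem}\label{Ttail}
Let $T$ be a monotone waiting time for a finite irreducible Markov chain.

\textup{(i)} For any $0\le r\le\mu$,
\begin{equation}
 \P(T\le r)\le q_0(\mu,r)\le2\P(Z_\mu\le r).
\end{equation}

\textup{(ii)} For any $r\ge\mu+h$,
\begin{equation}
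 \P(T\ge r)\le q_1(r-h,\mu)\le e\P(Z_\mu\ge r).
\end{equation}

\textup{(iii)} For any $r\ge\bmu$,
\begin{equation}
 \P(T\ge r)\le q_0(r-h,\bmu-h)\le e\P(Z_{\bmu-h}+Y\ge r).
\end{equation}
\end{theorem}

When $\bmu=h$, the bound in (iii) is $e^{1-r/\bmu}$, as in
\cite[Corollary 2.4]{Janson}.

\begin{lemma}\label{Lq}
The functions $q_k\ge0$ are non-increasing in $k$, and satisfy
$q_0(\alpha,\alpha)=1$ and
\begin{equation}\label{dq}
 h\,\partial_\alpha q_k=q_{k+1}-q_k,\qquad h\,\partial_\beta q_k=q_{k-1}-q_k .
\end{equation}
Moreover, if $\alpha\ge\beta$, then
\begin{equation}\label{qconv}
 q_0-q_{-1}\le q_1-q_0\le q_2-q_1 .
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity in $k$ is clear, $q_0(\alpha,\alpha)=1$ holds because
$S_{\alpha,\alpha}$ is symmetric, and \eqref{dq} follows by differentiating the
Poisson probabilities. Let $p_j:=\P(S_{\alpha,\beta}=j)$. Then
\[
 q_{k-1}-2q_k+q_{k+1}=p_{1-k}-p_{-1-k}.
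\]
The identity $\E[Nf(N)]=\E N\cdot\E f(N+1)$, and the same for $N'$, give
$hjp_j=\alpha p_{j-1}-\beta p_{j+1}$. Taking $j=-k\le0$, we find for
$\alpha\ge\beta$ that
\[
 \alpha p_{-1-k}\le\beta p_{1-k}\le\alpha p_{1-k}.
\]
With $k=0,1$ this proves \eqref{qconv} for $\alpha>0$, and the case $\alpha=0$
follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttail}]
We start with the first inequality in each part. In each case we stop $M_t$
when it passes $r$, and we keep the interval from moving past $r$.

(i). Since $T$ is integer-valued and $q_0(\mu,r)$ is non-decreasing in $r$, we
may take $r$ to be an integer. Let
\[
 f_i(a,\ell):=q_i(\ell,r-a),\qquad
 D:=\{(a,\ell):0\le a\le r,\ r-a\le\ell\le\mu\}.
\]
By \eqref{dq}, $h\,\partial_af_i=q_i-q_{i-1}$ and
$h\,\partial_\ell f_i=q_{i+1}-q_i$, while $h\Delta=q_1-q_0\le0$. So \eqref{cond}
follows from \eqref{qconv}.

For $0\le t\le r$, let $A_t:=t$ and $B_t:=\max(L_t,r-t)$. The interval
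$I(A_t,B_t)$ has left endpoint $\max(t+L_t,r)$, and therefore
\begin{equation}\label{inc1}
 J_t\cap(r,\infty)\subseteq I(A_t,B_t).
\end{equation}
Let $\tau$ be the first $t$ such that $M_t\le r$ or $t=r$. Since $M_T=T$, we
have $\tau\le T$, and $T\le r$ implies $M_\tau\le r$. By \eqref{win2} and
\eqref{inc1}, Lemma \ref{Lsuper}(ii) applies.

Let $U:=u(A_\tau,B_\tau,M_\tau)$. If $M_\tau>r$, then
$M_\tau\in I(A_\tau,B_\tau)$, so $U\ge0$. If $M_\tau\le r$, then
$\tau+L_\tau\le r$ by \eqref{win}, so $B_\tau=r-\tau$ and
$f_0(A_\tau,B_\tau)=1$. In this case $U=1+(M_\tau-r)\Delta\ge1$. Hence, by both
parts of Lemma \ref{Lsuper} and $B_0\le\mu\le B_0+h$,
\[
 \P(T\le r)\le\E U\le u(0,B_0,\mu)\le u(0,\mu,\mu)=q_0(\mu,r).
\]

(ii) and (iii). In both cases $r\ge L_0+h$. Let now
\[
 f_i(a,\ell):=q_{1-i}(r-h-a,\ell),\qquad
 D:=\{(a,\ell):a,\ell\ge0,\ a+\ell\le r-h\}.
\]
With $k=1-i$, we have $h\,\partial_af_i=q_k-q_{k+1}$ and
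$h\,\partial_\ell f_i=q_{k-1}-q_k$, while $h\Delta=q_0-q_1\ge0$. Again
\eqref{cond} follows from \eqref{qconv}.

Let $A_t:=\min(t,r-h-L_t)$ and $B_t:=L_t$. Then $A_t$ is predictable and
non-decreasing, and $A_0=0$. The interval $I(A_t,B_t)$ has right endpoint
$\min(t+L_t+h,r)$, and therefore
\begin{equation}\label{inc2}
 J_t\cap(-\infty,r)\subseteq I(A_t,B_t).
\end{equation}
Let $\tau$ be the first $t$ such that $M_t\ge r$ or $t=T$. Then
$\tau\le\lceil r\rceil$, because $M_t\ge t$ for $t\le T$, and $T\ge r$ implies
$M_\tau\ge r$. By \eqref{win2} and \eqref{inc2}, Lemma \ref{Lsuper}(ii) applies.

Define $U$ as before. If $M_\tau<r$, then $M_\tau\in I(A_\tau,B_\tau)$ and
$U\ge0$. If $M_\tau\ge r$, then $\tau+L_\tau+h\ge r$ by \eqref{win}, so
$A_\tau+B_\tau=r-h$ and $f_1(A_\tau,B_\tau)=1$. In this case
$U=1+(M_\tau-r)\Delta\ge1$. Consequently,
\[
 \P(T\ge r)\le\E U\le u(0,L_0,\mu).
\]
In case (ii), $(0,\mu)\in D$, and Lemma \ref{Lsuper}(i) bounds the right-hand
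side by $u(0,\mu,\mu)=q_1(r-h,\mu)$. In case (iii), we use $\Delta\ge0$ and
$\mu\le L_0+h$ to bound it by $f_1(0,L_0)=q_0(r-h,\bmu-h)$.

It remains to compare with the Poisson sums. The number of partial sums
$Y_1+\dots+Y_j$, $j\ge1$, that lie in $[0,r]$ is $\Po(r/h)$. Hence
\[
 \P(Z_\mu\le r)=\P(S_{\mu,r}\le0)\ge\tfrac12q_0(\mu,r).
\]
Similarly, $\P(Z_\ell+iY>r)=\P(S_{r,\ell}\le i-1)$ for $i=0,1$. If $r\ge h$,
then $S_{r,\ell}$ is distributed as $S_{r-h,\ell}$ plus an independent $\Po(1)$
variable. The latter takes each of the values 0 and 1 with probability
$e^{-1}$, so
\[
 \P(Z_\ell+iY>r)\ge e^{-1}q_{1-i}(r-h,\ell).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{S:lower}

Both laws in Theorem \ref{Tcx} occur as limits of cover times. Let
$\tilde Z_\rho$ and $\tilde Y$ denote $Z_\rho$ and $Y$ in the case $h=1$.

\begin{theorem}\label{Tsharp}
For any $\rho>0$, there is a sequence of finite connected simple graphs, each
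with two marked vertices $v$ and $o$, such that simple random walk satisfies
$\E_vC/h\to\rho$, $\max_x\E_xC/h\to\rho+1$, and
\begin{equation}\label{lim}
 C/h\dto\tilde Z_\rho\quad\text{under }\P_v,\qquad
 C/h\dto\tilde Z_\rho+\tilde Y\quad\text{under }\P_o .
\end{equation}
\end{theorem}

\begin{proof}
Take a path of length $k$ from $v$ to $o$, and attach
$m:=\lceil e^{\rho k}\rceil$ pendant vertices to $v$; call this tree $\Gamma_k$.
Then attach a complete graph $K_n$ by identifying one of its vertices with $o$.
We first fix $k$ and let $n\to\infty$.

The walk on the whole graph is obtained from simple random walk on $\Gamma_k$ by
inserting an independent sojourn in $K_n$ at each visit to $o$. A sojourn
consists of $\Ge(1/n)-1$ independent excursions from $o$, whose lengths have
mean $n$ and variance less than $n^2$. By Chebyshev's inequality, the length of
a sojourn divided by $n^2$ converges in distribution to $\tilde Y$. The cover
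time of $K_n$ has mean $O(n\ln n)$, so with probability tending to 1 a sojourn
covers $K_n$ within its first $n^{3/2}$ steps.

Start at $v$ or $o$, and let $Q$ be the number of visits to $o$ made by the walk
on $\Gamma_k$ before it has seen all $m$ pendant vertices. The law of this walk
does not depend on $n$. If $Q\ge1$, then with probability tending to 1 the whole
graph is covered exactly when the last pendant vertex is reached. If $Q=0$, then
with probability tending to 1 it is covered within $n^{3/2}$ steps of the first
visit to $o$. In both cases, $C/n^2$ converges in distribution to a sum of $Q$
independent copies of $\tilde Y$.

From $o$, the walk on $\Gamma_k$ makes $\Ge(1/k)$ visits to $o$ before reaching
$v$, and a sum of $\Ge(1/k)$ copies of $\tilde Y$ is distributed as $k\tilde Y$.
Let $\nu_k$ be the number of excursions from $v$ that reach $o$ before all
pendant vertices have been seen. It follows that $C/(kn^2)$ converges in
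distribution to a sum of $\nu_k$ independent copies of $\tilde Y$ under $\P_v$,
and of $\nu_k+1$ copies under $\P_o$.

In the same way, $H_v/(kn^2)\dto\tilde Y$ under $\P_o$, which bounds $h$ from
below by Fatou's lemma. The commute time identity \cite[Chapter 10]{LP} shows
that $h$ is at most twice the number of edges times the diameter $k+2$. Thus
\begin{equation}\label{hlim}
 1\le\liminf_{n\to\infty}\frac{h}{kn^2}\le\limsup_{n\to\infty}\frac{h}{kn^2}
 \le1+\frac2k .
\end{equation}

Next let $k\to\infty$. An excursion from $v$ visits a given pendant vertex with
probability $1/(m+1)$, and reaches $o$ with probability $1/(k(m+1))$. Place the
excursions at the points of a Poisson process of rate $m+1$. Then each pendant
vertex is visited at rate 1 and $o$ is reached at rate $1/k$, all independently.
The last pendant vertex appears at time $\ln m+O_p(1)=\rho k+O_p(1)$, and hence
$\nu_k\dto\Po(\rho)$. Choosing $n=n(k)$ large enough and using \eqref{hlim}, we
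obtain \eqref{lim}.

For either starting vertex, $C/h$ is tight, so \eqref{down} with $r=\mu/4$ shows
that $\mu/h$ is bounded. By Corollary \ref{Cvar}, $C/h$ is then bounded in
$L^2$, and the means converge in \eqref{lim}. Finally,
$\E_oC\le\max_x\E_xC\le h+\E_vC$.
\end{proof}

For these graphs and any convex $\varphi$, we may subtract an affine minorant
and apply Fatou's lemma to get
\[
 \liminf\E_v\varphi(C/h)\ge\E\varphi(\tilde Z_\rho),
\]
and likewise under $\P_o$. In this sense \eqref{cx} and \eqref{cx2} are best
possible for all $\varphi$ at once. In particular, the constant 2 in Corollary
\ref{Cvar} is optimal, and the factors 2 and $e$ in Theorem \ref{Ttail} cannot
be replaced by anything less than 1. Letting $\rho\to\infty$ and using
Cram\'er's theorem, we see that the exponents in Corollary \ref{Cexp} are
optimal too.

\begin{remark}
For every reversible chain with large $h$, the rate of decay in \eqref{up} is
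correct within a factor of about 2, by the following standard argument. Let
$\pi$ be the stationary distribution. By \cite[Lemma 10.2]{LP}, some state $y$
has $\E_\pi H_y\ge h/2$. Let $\gamma$ be the spectral radius of the transition
matrix restricted to $V\setminus\{y\}$. For integers $t\ge0$,
\[
 \P_\pi(H_y>t)\le\gamma^t\le\max_x\P_x(H_y>t),
\]
where the first inequality uses reversibility. Summing it over $t$ gives
$h/2\le1/(1-\gamma)$. Hence $\max_x\P_x(C>t)\ge(1-2/h)^t$ when $h\ge2$.
\end{remark}

\begin{remark}
For a sum of independent exponential variables, the largest mean of a term is
also the reciprocal of the rate of decay of the tail. One might hope to replace
$h$ by this reciprocal for cover times, but this fails without reversibility.
Consider the walk on $\mathbb Z/n\mathbb Z$ that takes the step $+2$ with
probability $1/n$, and $+1$ otherwise. To avoid $y$ for $jn$ steps, it must take
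the long step at each of its first $j$ visits to $y-1$. Thus
$\P(C>jn)\le n^{1-j}$, so $\mu=O(n)$ and the rate of decay is at least
$(\ln n)/n$. However, $\P(C=n-1)\ge1/e$. Also, with probability bounded away
from 0, the first $2n$ steps include exactly one long step, taken between times
$n/2$ and $3n/4$, and then $C\ge3n/2-1$. Hence $\Var C$ is at least of order
$n^2$, and is not $O(\mu n/\ln n)$.
\end{remark}

\section{Continuous time}

Finally, consider an irreducible Markov chain in continuous time on a finite set
$V$ with $|V|\ge2$, with any initial distribution. Define $C$ and $h$ as before,
and let $\mu:=\E C$ and $\bmu:=\max_x\E_xC$.

\begin{theorem}
Theorems \ref{Tcx} and \ref{Ttail} and Corollaries \ref{Cvar}--\ref{Cthr} hold
for the cover time $T=C$ in continuous time.
\end{theorem}

\begin{proof}
Let $G$ be the generator and $c_x:=-G(x,x)$. For $n>\max_xc_x$, let $C^{(n)}$ be
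the cover time of the discrete chain with transition matrix $I+G/n$ and the same
initial distribution. The two chains have the same jump chain. The holding time
at $x$ is $\Ge(c_x/n)$ for the discrete chain, and exponential with mean $1/c_x$
for the continuous one. Conditioning on the jump chain, we see that the
parameters of the discrete chain are exactly $n\mu$, $nh$ and $n\bmu$, and that
$C^{(n)}/n\dto C$.

Theorem \ref{Tcx} thus holds for $C^{(n)}/n$, with right-hand sides that do not
depend on $n$. It passes to the limit by Fatou's lemma after subtraction of an
affine minorant of $\varphi$, since all the means equal $\mu$. The corollaries
follow as before. Theorem \ref{Ttail} passes to the limit because $C$ has no
atoms.
\end{proof}

\end{document}
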